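# How Long Until the Sampler Stops? Sharp Trajectory Lengths for Classifier-Based De-biasing of Langevin Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

A Markov chain with the wrong stationary law can still return exact samples if a state-dependent classifier decides when it stops. Korolev et al. (2026) characterized such classifiers for uniformly ergodic kernels and gave a formula for the least mean trajectory length $n^*$. Their main example, the unadjusted Langevin algorithm (ULA), is in general not uniformly ergodic, and they leave open whether $n^*$ is finite. We remove the ergodicity assumption and determine the size of $n^*$ for ULA. For a class of targets containing Gaussian mixtures with a common covariance, $n^*$ is finite exactly when the initial law has a logarithmic moment. For smooth strongly log-concave targets on $\mathbb R^d$ with condition number $2\le\kappa\le d^{1/4}$, its minimax value is $\Theta(\kappa d\log d)$. The upper bound rests on a pointwise minorization of the ULA transition density by the target itself. The lower bound holds for every step size, initial law and stopping rule.

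## 1 Introduction

We want an exact sample from a density $\pi\propto e^{-V}$ on $\mathbb R^d$. One of the simplest available kernels is ULA,
$$
X_{k+1}=\Phi(X_k)+\sqrt{2\gamma}\,\xi_{k+1},\qquad \Phi(x)=x-\gamma\nabla V(x),\qquad \xi_k\sim\mathcal N(0,I_d),\tag{1}
$$
but its stationary law differs from $\pi$. Korolev et al. (2026) proposed to correct this bias only through the choice of stopping time, and to learn that choice as a non-acyclic generative flow network (GFlowNet). Their main theorem describes all correct classifiers for a uniformly ergodic kernel $Q$. It expresses the least mean trajectory length $n^*$ as the supremum, over all of $\mathbb R^d$, of a ratio of densities.

Uniform ergodicity fails for (1) when $\nabla V$ is $L$-Lipschitz and $\gamma<1/L$, because the law of each fixed iterate escapes to infinity with the starting point. Even when the formula applies, it does not say whether $n^*$ is finite or how it grows with $d$. Our contributions are the following.

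1. We extend the characterization to every kernel with a positive density. For ULA, we give a necessary and sufficient condition for $n^*<\infty$ on a class that includes multimodal targets (§3.1, §3.2).
2. For strongly log-concave targets, we show that the law of a late ULA iterate dominates an explicit multiple of $\pi$ at every point. No bound on third derivatives is needed (§3.3).
3. We prove matching upper and lower bounds on $n^*$. The optimal worst-case length is of order $\kappa d\log d$ and is attained at $\gamma\asymp1/(Ld)$. Above this step size, its logarithm is of order $\gamma Ld\log(1/(\gamma L))$ (§3.4).

## 2 Background

### 2.1 Classifier-based stopping

Let $Q$ have a density $q(x,y)>0$, and let $p_0$ and $\pi>0$ be probability densities. We identify measures with their densities and write $|\mu|$ for total mass. The sampler draws $X_1\sim p_0$. At a state $x$ it stops with probability $d_F(x)$, and otherwise moves according to $Q$.

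Let $v$ be the state flow divided by the normalizing constant of the target. With a backward classifier $d_B$ and a backward density $q_B$, detailed balance reads
$$
v\,d_F=\pi,\qquad v\,d_B=p_0,\qquad (v-\pi)(x)\,q(x,y)=(v-p_0)(y)\,q_B(x\mid y).\tag{2}
$$
Integrating the last equation in $x$ gives
$$
v\ge\pi,\qquad v=p_0+(v-\pi)Q.\tag{3}
$$
Conversely, if (3) holds, then (2) defines valid $d_F,d_B,q_B$, with $q_B(\cdot\mid y)$ arbitrary where $v(y)=p_0(y)$. We call an integrable solution of (3) a *flow*. We put $n^*=\inf|v|$ over all flows, with $\inf\emptyset=\infty$.

For a uniformly geometrically ergodic $Q$ with stationary law $\pi_Q$, Korolev et al. (2026) show that the flows are
$$
v=u+n\pi_Q,\quad n\ge n^*,\qquad u=\sum_{k\ge0}(p_0Q^k-\pi Q^{k+1}),\qquad n^*=\operatorname*{ess\,sup}\frac{\pi-u}{\pi_Q}.\tag{4}
$$
They write $\max\{\pi,p_0\}-u$ in the numerator. This gives the same value, since (3) implies $v\ge p_0$.

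### 2.2 Related work on stopping rules and Langevin bias

Reaching a prescribed law by stopping a Markov chain is a classical problem. Filling schemes and occupation identities go back to Rost (1971), Baxter and Chacon (1976) and Pitman (1977). Lovász and Winkler (1998) developed access times and exit frequencies on finite spaces. Proposition 3.1 below adapts these arguments, and we claim no new idea in it. For GFlowNets, the sampling theorem with cycles is due to Brunswic et al. (2024). Brunswic (2026) constructs flows for a frozen policy that mixes summably in $L^p$, approximately for $p<\infty$ and exactly for $p=\infty$. These results do not bound $n^*$ for ULA.

Most analyses of ULA bound an integrated error. Pedrotti and Whalley (2026) prove $W_2(\pi,\pi_Q)\le6\gamma\sqrt{\kappa Ld}$ under Assumption 3.4 below. Vempala and Wibisono (2019) and Chewi et al. (2021) treat Rényi divergences of finite order. Such estimates do not control the supremum in (4). Pointwise Gaussian bounds for Euler schemes are known (Lemaire and Menozzi, 2010), but their constants depend on the dimension and the time horizon, and they do not compare the scheme with $\pi$.

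Our proofs borrow several tools: splitting (Nummelin, 1978), the entropy cost of a drift (Lehec, 2013, after Föllmer), the forward–backward martingale decomposition (Lyons and Zheng, 1988), and a discrete form of the gradient estimate of Hamilton (1993). Correcting a coupling error gradually is the idea behind shifted composition (Altschuler and Chewi, 2024). Pedrotti and Whalley (2026) exploit the cancellation of successive Euler errors at stationarity. We need this cancellation along a diffusion conditioned on its endpoint.

## 3 Exact sampling with a stopped Langevin kernel

All proofs are in Appendix A. Unless stated otherwise, $c$, $C$ and $d_0$ are positive universal constants whose values may change from line to line.

### 3.1 Flows without ergodicity

**Proposition 3.1.** *Let $q>0$ and $\pi>0$.*

1. *For any flow $v$, the classifier $d_F=\pi/v$ outputs $\pi$ with mean trajectory length $|v|$. No randomized stopping time $\tau$ with $X_\tau\sim\pi$ has $\mathbb E\tau<n^*$.*
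2. *If $n^*<\infty$, there is a least flow $v_*$. If $Q$ has a stationary probability $\pi_Q$, the flows are exactly $v_*+t\pi_Q$ with $t\ge0$. Otherwise $v_*$ is the only flow.*
3. *Formula (4) holds whenever $\pi_Q$ exists and the series $u$ converges in $L^1$.*

Lower bounds on $n^*$ therefore apply also to rules that inspect the whole trajectory.

### 3.2 When ULA can be de-biased

**Theorem 3.2.** *Let $V=V_0+V_1$, where $V_0\in C^2$ satisfies $0\prec mI_d\preceq\nabla^2V_0\preceq LI_d$ and $V_1\in C^1$ has a bounded gradient. Let $Q$ be the kernel (1) with $0<\gamma<1/L$. Then*
$$
n^*<\infty\iff\int\log(1+|x|)\,p_0(dx)<\infty .
$$

The theorem covers every finite Gaussian mixture with a common covariance, including the GMM9 benchmarks of Korolev et al. (2026).

**Remark 3.3.** An unbiased kernel can have $n^*=\infty$. Take $\pi=\mathcal N(0,1)$, an exact Ornstein–Uhlenbeck kernel, and $p_0=\mathcal N(0,\sigma_0^2)$ with $\sigma_0<1$. By (4),
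$$
n^*=1+\operatorname*{ess\,sup}_y\sum_{k\ge0}\Big(1-\frac{p_0Q^k(y)}{\pi(y)}\Big).
$$
The terms have a summable lower bound, uniformly in $y$, and each tends to $1$ as $|y|\to\infty$. Hence $n^*=\infty$. Miclo (2013) describes a similar obstruction for strong stationary times. ULA avoids it because its bias makes its tails heavier than those of $\pi$.

### 3.3 The target as a minorizing measure

**Assumption 3.4.** The potential $V\in C^2$ satisfies $0\prec mI_d\preceq\nabla^2V\preceq LI_d$, and $Q$ is the kernel (1).

Let $x_*$ be the minimizer of $V$. Set $\kappa=L/m$, $\eta=\gamma L$, and
$$
N=\Big\lceil\frac{5\kappa}{\eta}\log\frac1\eta\Big\rceil,\qquad
\Lambda_k=\eta d\Big\{\log\Big(2+\frac1{(k+1)\eta}\Big)+\sqrt{\eta\kappa^3}\,\log\frac1\eta\Big\}.
$$

**Theorem 3.5.** *Under Assumption 3.4, let $\eta\le c/\kappa$. For every $k\ge0$ and every $x$ with $m|x-x_*|^2\le6d$,*
$$
Q^{N+k}(x,\cdot)\ \ge\ e^{-C\Lambda_k}\,\pi Q^k .
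$$

The case $k=0$ is a minorization by $\pi$. At $\eta\asymp1/d$ it loses a power of $d$. This loss decreases with $k$, and using all values of $k$ together is what yields the sharp trajectory length.

### 3.4 The optimal trajectory length

Fix $m$ and $L$. Let $\mathcal V$ be the class of potentials that satisfy Assumption 3.4 and $m|x_*|^2\le4d$. Define the minimax length at step size $\gamma$ by
$$
\mathfrak n(\gamma)=\inf_{p_0}\ \sup_{V\in\mathcal V}\ n^* .
$$

**Theorem 3.6.**

1. *Under Assumption 3.4, let $\eta\le c/\kappa$ and $j=\lceil1/\eta\rceil$. For every $p_0$,*
$$
n^*\le\frac\kappa\eta\int\log\Big(1+\frac{m|x-x_*|^2}{d}\Big)p_0(dx)+CNe^{C\Lambda_j}+2\sum_{k<j}e^{C\Lambda_k}.
$$
2. *There are universal constants $c_0,C_0>0$ such that, for $\kappa\ge2$ and $d\ge d_0$,*
$$
\mathfrak n(\gamma)\ge
\begin{cases}
c\,\kappa\eta^{-1}\log d,&\eta\le1,\\
\exp\big(c\,\eta d\log(1/\eta)\big),&C_0/d\le\eta\le c_0,\\
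\exp(cd),&\eta\ge c_0.
\end{cases}
$$

**Corollary 3.7.** *For $d\ge d_0$ and $2\le\kappa\le d^{1/4}$,*
$$
c\,\kappa d\log d\ \le\ \inf_{\gamma>0}\mathfrak n(\gamma)\ \le\ C\,\kappa d\log d .
$$
*The upper bound is attained with $\gamma=c/(Ld)$ and $p_0=\mathcal N(0,\sigma_0^2I_d)$, for any $0<\sigma_0^2\le1/m$. Moreover,*
$$
\log\mathfrak n(\gamma)\asymp\eta d\log(1/\eta)\qquad\text{for }C_0/d\le\eta\le c\kappa^{-4}.
$$

Thus a polynomial worst-case length requires $\gamma Ld=O(1)$.

The factor $\log(1/\eta)$ has a geometric origin. In high dimension, the last few iterates before a visit to the mode lie on thin, disjoint spherical shells. Lowering the potential in steps between these shells raises the target density at the mode, while the gradients that ULA evaluates are almost always unchanged. The second lower bound makes this construction precise.

## 4 Conclusion

We have shown that a stopping classifier can remove the bias of ULA exactly, and we have determined the optimal trajectory length up to universal constants when $2\le\kappa\le d^{1/4}$. For arbitrary $\kappa$, taking $\eta=c\min\{d^{-1},\kappa^{-1}(d\log(2\kappa d))^{-2/3}\}$ in Theorem 3.6 gives $\kappa d+\kappa^2d^{2/3}$ up to logarithms. We do not know whether the second term is needed.

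The results concern the exact classifier for a fixed ULA kernel. They do not bound the cost of learning or evaluating it, and the lower bounds do not cover learned corrections to the kernel.

## A Proofs of the results of Section 3

We write $\phi_s$ for the density of $\mathcal N(0,sI_d)$ and $q^{(k)}$ for the density of $Q^k$. The $L^2$ norm of a random vector is $\|\cdot\|_2$.

### A.1 Proof of Proposition 3.1

Put $\chi=v-\pi$. Then (3) becomes
$$
\chi\ge0,\qquad\chi+\pi=p_0+\chi Q.\tag{5}
$$

*Part 1.* The occupation density $v'$ of the stopped chain is the least nonnegative solution of $v'=p_0+((1-d_F)v')Q$. Hence $v'\le v$, and the chain stops almost surely. Its output law satisfies $d_Fv'\le d_Fv=\pi$. Both sides have mass one, so they are equal, and $v'=v$ because $d_F>0$.

For a stopping time with $X_\tau\sim\pi$ and $\mathbb E\tau<\infty$, the measure $\chi=\sum_{k\ge1}\mathbb P(X_k\in\cdot\,,\tau>k)$ solves (5) and has mass $\mathbb E\tau-1$.

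*Part 2.* Let $\chi_0=0$ and $\chi_{i+1}=(p_0-\pi+\chi_iQ)_+$. This sequence increases and lies below every solution of (5). Its limit $\chi_*$ is therefore integrable and satisfies $\chi_*=(p_0-\pi+\chi_*Q)_+$. The expression in parentheses already has integral $|\chi_*|$, so its negative part vanishes. Thus $\chi_*$ is the least solution.

The other solutions differ from $\chi_*$ by finite invariant measures. Since $q>0$, these are the multiples of the stationary probability, which is unique if it exists.

*Part 3.* Telescoping gives $u-uQ=p_0-\pi Q$, and $\int u=0$. Any other integrable solution of this equation differs from $u$ by an invariant signed measure $\sigma$. Its positive and negative parts are invariant, because $\sigma_\pm\le\sigma_\pm Q$ and the masses agree. So the solutions are $u+n\pi_Q$, and the constraint $v\ge\pi$ gives (4). ∎

### A.2 Two lemmas on flows

For probability measures $\alpha,\alpha'$, let $\operatorname{acc}(\alpha,\alpha')$ be the infimum of $|\chi|$ over finite measures $\chi\ge0$ with $\chi+\alpha'=\alpha+\chi Q$. Then $n^*=1+\operatorname{acc}(p_0,\pi)$. Adding solutions shows that $\operatorname{acc}$ satisfies the triangle inequality.

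**Lemma A.1.** *Let $n(\cdot)$ be measurable with values in $\{1,2,\dots\}$. Suppose that for all $x$,*
$$
Q^{n(x)}(x,\cdot)\ge\varepsilon\alpha,\qquad\int n(y)\,Q^{n(x)}(x,dy)\le\bar n .
$$
*Then $\operatorname{acc}(p_0,\alpha)\le p_0(n)+\bar n/\varepsilon$.*

*Proof.* Assume $p_0(n)<\infty$. Set $\mu_0=p_0$ and $\mu_{i+1}=\int\mu_i(dx)\,(Q^{n(x)}(x,\cdot)-\varepsilon\alpha)$. Then $\mu_i\ge0$, $|\mu_i|=(1-\varepsilon)^i$ and $\mu_{i+1}(n)\le\bar n|\mu_i|$. The measure $\chi=\sum_i\int\mu_i(dx)\sum_{l<n(x)}Q^l(x,\cdot)$ has mass $\sum_i\mu_i(n)$, and $\chi-\chi Q$ telescopes to $p_0-\alpha$. ∎

**Lemma A.2.** *Let $\chi$ be a finite solution of (5). Let $\ell\ge0$ satisfy $\pi(\ell)<\infty$ and $\sup_x\int|\ell(y)-\ell(x)|\,Q(x,dy)<\infty$. Then $p_0(\ell)-\pi(\ell)=\chi(\ell-Q\ell)<\infty$.*

*Proof.* Test (5) against $\min(\ell,M)$ and let $M\to\infty$. Use monotone convergence on the left and dominated convergence on the right. ∎

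### A.3 Proof of Theorem 3.2

In this subsection constants may depend on everything except the points $x$ and $y$. Assume $\min V_0=V_0(0)=0$. Then
$$
(1-\gamma L)|x|-C\le|\Phi(x)|\le(1-\gamma m)|x|+C.
$$
Lemma A.2 therefore applies to $\ell(x)=\log(1+|x|)$ and proves necessity.

For sufficiency, put $l(x)=\lceil\ell(x)/(\gamma m)\rceil$. After $i\ge l(x)$ steps from $x$ we have $\mathbb E|X_i|\le C$. So the chain then lies in a fixed ball $\mathcal B$ with probability at least $1/2$.

Fix $y$. Define $y_0=y$ and $y_k$ by $y_{k-1}=y_k+\gamma\nabla V_0(y_k)$. Strong convexity gives
$$
|y_k|\le(1+\gamma m)^{-k}|y|,\qquad V_0(y_{k-1})-V_0(y_k)\ge\gamma(1+\gamma m/2)|\nabla V_0(y_k)|^2 .
$$
For $x\in\mathcal B$, consider paths $x=z_n,z_{n-1},\dots,z_0=y$ with $|z_k-y_k|\le1$ for $0<k<n$. Along them,
$$
|z_{k-1}-\Phi(z_k)|\le2\gamma|\nabla V_0(y_k)|+C\quad(k<n),\qquad|z_{n-1}-\Phi(x)|\le|y_{n-1}|+C.
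$$
Integrating the Gaussian transition densities over these paths yields
$$
-\log q^{(n)}(x,y)\le\frac{V_0(y)}{1+\gamma m/2}+\frac{(1+\gamma m)^{2-2n}|y|^2}{4\gamma}+C_n(1+|y|).
$$
Now $V_0(y)\ge m|y|^2/2$, and $V_1$ is Lipschitz. For a large fixed $n$, the right side is therefore at most $V(y)+C$. Hence $Q^n(x,\cdot)\ge\varepsilon\pi$ on $\mathcal B$ for some $\varepsilon>0$. Lemma A.1 with $n(x)=l(x)+n$ completes the proof. ∎

### A.4 Proof of Theorem 3.5

Translate and rescale so that $x_*=0$ and $L=1$. Then $m=1/\kappa$ and $\gamma=\eta$.

We may assume that $V$ is smooth, with bounded derivatives of every order at least two. Indeed, $V*\phi_\varepsilon$ has this property and the same Hessian bounds. Its gradient converges uniformly and its minimizer converges as $\varepsilon\to0$. Inequalities between measures pass to the resulting weak limits.

**Lemma A.3.** *Let $f\in C_b^\infty$ satisfy $\inf f>0$ and $\pi(f)=1$. Put*
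$$
D=d+\int|\nabla V|^2f\,d\pi,\qquad I_0=\int|\nabla\log f|^2f\,d\pi,\qquad\Theta=2+\min\{I_0/d,\,1/\gamma\}.
$$
*If $\gamma\kappa\le c$ and $m|x|^2\le6d$, then*
$$
\log Q^Nf(x)\ge c\gamma D-C\gamma d\Big(\log\Theta+\sqrt{\gamma\kappa^3}\,\log\frac1\gamma\Big).
$$

*Proof.* We steer ULA along a time-reversed Langevin diffusion with terminal law $f\pi$, and estimate the entropy cost.

**Step 1: estimates for the diffusion.** Let $dY_s=-\nabla V(Y_s)\,ds+\sqrt2\,d\widehat W_s$ with $Y_0\sim f\pi$, and let $P_s$ be its semigroup. By reversibility, $Y_s$ has law $\nu_s=(P_sf)\pi$. Write
$$
Z=\nabla\log P_sf,\qquad G=\nabla Z,\qquad H=\nabla^2V.
$$
These fields and their spatial derivatives are bounded on bounded time intervals, which justifies the calculations below. With expectations under $\nu_s$, define
$$
I=\mathbb E|Z|^2,\qquad J=\mathbb E|Z-\nabla V|^2,\qquad h=\mathbb E\operatorname{tr}(HG),
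$$
$$
A=\mathbb E\|G\|_F^2,\qquad B=\mathbb E\langle Z,HZ\rangle,\qquad K=\mathbb E\|H-G\|_F^2 .
$$
Since $\nabla\log\nu_s=Z-\nabla V$, integration by parts gives
$$
I=J+\mathbb E\big(|\nabla V|^2-2\Delta V\big),\qquad J=\mathbb E\operatorname{tr}(H-G),\qquad\mathbb E\langle\nabla\Delta V-H\nabla V,Z\rangle=-h-B.\tag{6}
$$
We use the standard dissipation identities $\frac d{ds}\mathrm{KL}(\nu_s\|\pi)=-I$ and $I'=-2(A+B)$ (Bakry et al., 2014, Chapter 5). Also $\frac d{ds}\mathbb E\varphi=-\mathbb E\langle\nabla\varphi,Z\rangle$ for a fixed function $\varphi$. Differentiating the first identity in (6) and using the third gives
$$
J'=2(h-A)=2\,\mathbb E\operatorname{tr}\big(H(H-G)\big)-2K\le d-K.\tag{7}
$$
The second identity in (6) gives $J^2\le dK$, so $J(s)\le d\coth s$ by comparison. Consequently
$$
J(s)\le\min\{I_0+2d+ds,\ d+d/s\},\qquad\int_s^{s+t}K\le J(s)+td,\qquad h\ge-\sqrt{dK}.\tag{8}
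$$

The pathwise Gronwall inequality, used in both time directions, shows that $d+\mathbb E|\nabla V(Y_s)|^2\asymp D$ for $0\le s\le4$. Together with (6), (8) and $B\ge mI$, this yields
$$
I(2)\ge cD-3d,\qquad I(s)\le CDe^{-2ms}\ \ (s\ge1),\qquad\mathbb E|\nabla V(Y_s)|^2\le C(d+De^{-2ms})\ \ (s\ge0).\tag{9}
$$

**Step 2: a shifted grid and its Euler errors.** Let $j=\lceil1/\gamma\rceil$. Fix $\theta\in[0,\gamma]$ and put $\gamma'=\gamma+\theta/j$. Define
$$
s_k=k\gamma'\quad(0\le k\le j),\qquad s_k=k\gamma+\theta\quad(j\le k\le N),\qquad T=s_N,\qquad T_0=T-s_j .
$$
Then $1\le s_j\le2$ and $T\asymp\kappa\log(1/\gamma)$. We shall average over $\theta$ in Step 6.

Put $X_t=Y_{T-t}$, and from now on evaluate $Z,G,H$ at $(T-t,X_t)$. The process $X$ is the stationary diffusion reweighted by $f(X_T)$. The Doob transform and Itô's formula give
$$
dX=(2Z-\nabla V(X))\,dt+\sqrt2\,dW,\qquad dZ=HZ\,dt+\sqrt2\,G\,dW,\tag{10}
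$$
where $W$ is a Brownian motion in the filtration of $X$.

Let $\underline t$ be the largest grid point $T-s_k$ not exceeding $t$. Set
$$
\delta_t=\nabla V(X_t)-\nabla V(X_{\underline t}),\qquad z_t=\sqrt D\,e^{-m(T-t)},\qquad\mathcal E=\gamma d+\gamma^{3/2}\kappa^{1/2}dT+\sqrt{\gamma\kappa}\,\gamma D .
$$
By (9) and the equation for $Y$,
$$
\|\delta_t\|_2\le C(\sqrt{\gamma d}+\gamma z_t)\quad(t\le T),\qquad\|Z\|_2\le Cz_t\quad(t\le T_0).\tag{11}
$$

Integrals of $\delta$ are smaller than (11) suggests. Apply Itô's formula to $\nabla V$ along $X$ and along $Y$, and take half the difference. The terms $\nabla\Delta V-H\nabla V$ cancel, leaving
$$
\nabla V(X_t)-\nabla V(X_r)=\int_r^tHZ\,dt'+\frac1{\sqrt2}\int_r^tH\,dW-\frac1{\sqrt2}\int_{T-t}^{T-r}H(Y_s)\,d\widehat W_s .
$$
Let $\beta\ge\gamma$, and let $[r,t]\subset[0,T_0]$ have length at most $\beta$. By Fubini, $\int_r^t\delta$ is a sum of three such integrals with a deterministic weight in $[0,\gamma]$, supported on $[\underline r,t]$. Itô's isometry, used in each filtration separately, gives
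$$
\Big\|\int_r^t\delta\Big\|_2\le C\gamma(\sqrt{\beta d}+\beta z_t).\tag{12}
$$

**Step 3: a controlled Euler scheme.** Divide $[0,T_0]$ into equal blocks of length $\beta\in[\sqrt{\gamma m},2\sqrt{\gamma m}]$. Define an adapted process $\bar\delta$ as follows.

- On the first block it is zero.
- On each later block it is the average of $\delta$ over the preceding block. On the last block, $\delta_t$ is added to this average.
- On $[T_0,T]$ it equals $\delta_t$.

Then $a_t=\int_0^t(\delta-\bar\delta)$ vanishes on $[T_0,T]$. By (11) and (12),
$$
\|a_t\|_2\le C\gamma(\sqrt{\beta d}+\beta z_t),\qquad\int_0^T\|\bar\delta\|_2^2\le C\Big(\frac{\gamma^2dT}\beta+\gamma d+\gamma^2\kappa D\Big)\le C\mathcal E.\tag{13}
$$

Next set $X'=X+a+b$, where $b_0=x-X_0$ and
$$
\dot b_t=\nabla V(X_{\underline t}+a_{\underline t})-\nabla V(X'_{\underline t})+\zeta_t .
$$
Here $\zeta=0$ except on the last grid cell before $T_0$. On that cell it is the constant, known at the start of the cell, that makes $b_{T_0}=0$.

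The map $\Phi$ is a $(1-\gamma m)$-contraction, so $|\zeta|\le\gamma^{-1}e^{-mT_0}|x-X_0|$. We have $e^{-mT_0}\le\gamma^3$ by the choice of $N$, and $\|x-X_0\|_2\le C\kappa\sqrt D$ by (9). Hence $\|\zeta\|_2\le C\gamma\sqrt D$.

The process $X'$ starts at $x$, agrees with $X$ on $[T_0,T]$, and satisfies
$$
dX'=\big(-\nabla V(X'_{\underline t})+2Z+R\big)dt+\sqrt2\,dW,\qquad R=-\bar\delta+\zeta+\nabla V(X_{\underline t}+a_{\underline t})-\nabla V(X_{\underline t}).
$$
From (13) we obtain $\int_0^T\|R\|_2^2\le C\mathcal E$. Since $a_0=a_T=0$, (10) gives
$$
\mathbb E\int_0^T\langle Z,\delta-\bar\delta\rangle=-\mathbb E\int_0^T\langle HZ,a\rangle .
$$
Therefore, using $\int_0^Tz_t\le\kappa\sqrt D$ and $\int_0^Tz_t^2\le\kappa D$,
$$
\begin{aligned}
\Big|\mathbb E\int_0^T\langle Z,R+\delta\rangle\Big|
&\le\int_0^{T_0}\|Z\|_2\big(\|a_t\|_2+\|a_{\underline t}\|_2+\|\zeta_t\|_2\big)\,dt\\
&\le C\gamma\kappa\big(\sqrt{\beta dD}+\beta D\big)+C\gamma^2D
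\ \le\ C\sqrt{\gamma D\mathcal E}+C\mathcal E .
\end{aligned}\tag{14}
$$

**Step 4: the entropy cost.** Let $\mathbb P'$ be the law of $X'$ on the grid, and let $\mathbb Q$ be the law of $N$ steps of ULA from $x$. Let $\mathbb Q'$ be the same as $\mathbb Q$, except that its last $j$ steps have size $\gamma'$.

For an adapted drift $g$, the relative entropy of the law of $\sqrt2W+\int g$ with respect to that of $\sqrt2W$ is at most $\frac14\mathbb E\int|g|^2$ (Lehec, 2013). Data processing gives
$$
\mathrm{KL}(\mathbb P'\|\mathbb Q')\le\frac14\mathbb E\int_0^T|2Z+R|^2 .
$$

To pass from $\mathbb Q'$ to $\mathbb Q$, put $\epsilon=\gamma'/\gamma-1\le1/j\le\gamma$. The one-step densities satisfy
$$
\log\frac{q_{\gamma'}(y',y)}{q_\gamma(y',y)}=-\frac d2\log(1+\epsilon)+\frac{\epsilon|y-y'|^2}{4\gamma'}-\frac{\epsilon\gamma}4|\nabla V(y')|^2 .
$$
In each of the last $j$ steps, $(y',y)=(Y_{s+\gamma'},Y_s)$ for some $s\le2$. On $[s,s+\gamma']$, the gradient $\nabla V(Y)$ stays within $C(\sqrt{\gamma d}+\gamma\sqrt D)$ of $\nabla V(Y_s)$ in $L^2$. Expanding the equation for $Y$ therefore gives
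$$
\mathbb E|y-y'|^2=2\gamma'd+\gamma\gamma'\,\mathbb E|\nabla V(y')|^2+O\big(\gamma^2(d+\gamma D)\big).
$$
Each expected log-ratio is thus at most $C\epsilon^2d+C\epsilon\gamma(d+\gamma D)$. Their sum over the $j$ steps is at most $C\mathcal E$.

The entropy inequality gives $\log Q^Nf(x)\ge\mathbb E\log f(X'_T)-\mathrm{KL}(\mathbb P'\|\mathbb Q)$. Moreover,
$$
\mathbb E\log f(X_T')=\mathrm{KL}(\nu_0\|\pi)\ge\int_0^TI=\mathbb E\int_0^T|Z|^2 .
$$
Combining these bounds with (14),
$$
\log Q^Nf(x)\ge\int_0^T\mathbb E\langle\delta_t,Z\rangle\,dt-C\mathcal E-C\sqrt{\gamma D\mathcal E}.\tag{15}
$$

**Step 5: the linear term.** Inside a grid cell, Itô's formula, (10) and the last identity in (6) give
$$
\frac d{dt}\mathbb E\langle\delta_t,Z\rangle=h+B+\mathbb E\langle\delta_t,HZ\rangle\ge h+\tfrac12B-\tfrac12\|\delta_t\|_2^2 .
$$
The error $\delta$ vanishes at the start of each cell. Let $w_\theta(s)=s-s_k$ on $[s_k,s_{k+1})$. Integrating twice and using (11),
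$$
\int_0^T\mathbb E\langle\delta_t,Z\rangle\,dt\ge\int_0^Tw_\theta(s)\big(h+\tfrac12B\big)(s)\,ds-C\mathcal E.\tag{16}
$$

**Step 6: averaging over the grid.** Take $\theta$ uniform on $[0,\gamma]$. The functions $h(s)$ and $B(s)$ do not depend on $\theta$. We split the integral in (16) into three parts.

On $[2,N\gamma]$, the average of $w_\theta(s)$ is exactly $\gamma/2$. By (7), (8) and (9), this part contributes
$$
\frac\gamma2\int_2^{N\gamma}\Big(\frac{J'}2+A+\frac B2\Big)\ge\frac\gamma8\big(I(2)-I(N\gamma)\big)-\frac\gamma4J(2)\ge c\gamma D-C\gamma d .
$$
Here we used $I(N\gamma)\le I(2)/2$.

On $[N\gamma,T]$, the contribution is at least $-C\gamma d$ by (8).

On $[0,2]$ we have $w_\theta(s)\le\min(s,2\gamma)$. For $t=2^{-i}$ with $i\ge0$, Cauchy–Schwarz and (8) give
$$
\int_t^{2t}w_\theta\sqrt{dK}\le2\min(t,\gamma)\sqrt{td\,(J(t)+td)}\le C\gamma d\min\{1,\sqrt{t\Theta}\}.
$$
Summing over $i$, this part contributes at least $-C\gamma d\log\Theta$.

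Insert the three bounds into (15) and (16). Young's inequality bounds $C\sqrt{\gamma D\mathcal E}$ by half of the gain $c\gamma D$ plus a multiple of $\mathcal E$. For small $\gamma\kappa$, the remaining gain absorbs the last term of $\mathcal E$. The other two terms of $\mathcal E$ give the stated error. ∎

The next lemma shows that a few ULA steps reduce $I_0$.

**Lemma A.4.** *Let $2\le k\le c/\gamma$, $u_k=q^{(k)}(\cdot,y)$ and $f=u_k/\pi(u_k)$. Then $I_0\le C\big(d/(k\gamma)+D\big)$.*

*Proof.* The map $\Phi$ is a bijection with $(1-\gamma)|x-x'|\le|\Phi(x)-\Phi(x')|\le|x-x'|$. Also $Q[\phi_s(\cdot-y')](x)=\phi_{s+2\gamma}(\Phi(x)-y')$. Put $t=k\gamma$, $y_k=\Phi^{-k}(y)$ and $z=x-y_k$. Induction on $k$ gives
$$
\phi_{2t}(z)\le u_k(x)\le(1-\gamma)^{-kd}\phi_s(z)\le C^d\phi_{3t}(z),\tag{17}
$$
for some $s$ with $2t\le s\le2t(1-\gamma)^{-2k}\le3t$.

Next let $g>0$ belong to $C_b^\infty$, and let $(X_i)$ be ULA started at $X_0=x$. For a unit vector $\mathbf e$, Gaussian integration by parts gives
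$$
\partial_{\mathbf e}Q^lg(x)=\mathbb E[g(X_l)S],\qquad S=\frac1{l\sqrt{2\gamma}}\sum_{i=1}^l\langle\partial_{\mathbf e}X_i,\xi_i\rangle .
$$
Each $\partial_{\mathbf e}X_i$ depends only on $\xi_1,\dots,\xi_{i-1}$ and has norm at most one. Hence $\mathbb Ee^{\lambda S}\le e^{\lambda^2/(4l\gamma)}$ for all $\lambda$. Apply the entropy inequality to the law reweighted by $g(X_l)$ and optimize in $\lambda$. This gives
$$
|\nabla\log Q^lg|^2\le\frac1{l\gamma}\log\frac{\sup g}{Q^lg}.
$$
Taking $g=u_{\lfloor k/2\rfloor}$ and $l=\lceil k/2\rceil$, and using (17),
$$
|\nabla\log u_k(x)|^2\le\frac Ct\Big(d+\frac{|z|^2}t\Big).\tag{18}
$$

It remains to bound $\mathbb E|z|^2$ under $f\pi$. Put $p=\nabla V(y_k)$. Smoothness, (17) and Jensen's inequality give $\pi(u_k)\ge\pi(y_k)e^{-td}$. Convexity then gives
$$
f(x)\pi(x)\le C^d\phi_{3t}(z)\,e^{-\langle p,z\rangle}.
$$
It follows that $\mathbb Ee^{|z|^2/(12t)}\le C^de^{3t|p|^2}$, and so $\mathbb E|z|^2\le C(td+t^2|p|^2)$. Finally, $|p|^2\le2D+2\mathbb E|z|^2$. Since $t$ is small, we get $\mathbb E|z|^2\le C(td+t^2D)$. Substitute this into (18). ∎

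**Proof of Theorem 3.5.** Lemma A.3 with $\Theta\le2+1/\gamma$ gives $Q^Nf(x)\ge e^{-C\Lambda_0}\pi(f)$ for all admissible $f$. This proves the case $k=0$. Applying $Q$ to both measures proves the case $k=1$.

For $2\le k\le k_0=\lfloor c/\gamma\rfloor$, take $f$ as in Lemma A.4. Apply Lemma A.3 to $(f+\varepsilon)/(1+\varepsilon)$, which has no larger $I_0$, and let $\varepsilon\to0$. Lemma A.4 gives
$$
\log\Theta\le\log\frac C{k\gamma}+\log\frac Dd .
$$
The gain in Lemma A.3 absorbs the last term, since $C\gamma d\log(D/d)\le c\gamma D+C'\gamma d$. Thus, for every $y$,
$$
q^{(N+k)}(x,y)=Q^Nu_k(x)\ge e^{-C\Lambda_k}\pi(u_k)=e^{-C\Lambda_k}\pi Q^k(y).
$$
For $k>k_0$, apply $Q^{k-k_0}$ to the inequality for $k_0$ and use $\Lambda_{k_0}\le C\Lambda_k$. ∎

### A.5 Proof of Theorem 3.6, upper bound

Take $x_*=0$. The kernel is a contraction in $W_2$, so $\pi_Q$ exists. After $i$ steps from $x$,
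$$
m\,\mathbb E|X_i|^2\le(1-\gamma m)^i\,m|x|^2+2d .
$$
Put $l(x)=\lceil(\gamma m)^{-1}\log(1+m|x|^2/d)\rceil$. For $i\ge l(x)$ the right side is at most $3d$. The chain then lies in the ball of Theorem 3.5 with probability at least $1/2$.

Apply Lemma A.1 with $\alpha=\pi Q^j$, $n(x)=l(x)+N+j$ and $\varepsilon=\frac12e^{-C\Lambda_j}$. Jensen's inequality allows $\bar n=CN$. We obtain
$$
\operatorname{acc}(p_0,\pi Q^j)\le p_0(l)+CNe^{C\Lambda_j}.
$$

The same ball has $\pi_Q$-mass at least $1/2$. Integrating Theorem 3.5 against $\pi_Q$ gives $\pi Q^k\le2e^{C\Lambda_k}\pi_Q$. Hence
$$
\chi=\sum_{k<j}\big(2e^{C\Lambda_k}\pi_Q-\pi Q^k\big)
$$
is nonnegative, and $\chi-\chi Q=\pi Q^j-\pi$. So $\operatorname{acc}(\pi Q^j,\pi)\le2\sum_{k<j}e^{C\Lambda_k}$. The triangle inequality finishes the proof. ∎

### A.6 Proof of Theorem 3.6, lower bounds

Fix $p_0$ and $\gamma$, and suppose that $n^*\le n<\infty$ for every $V\in\mathcal V$.

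**Travel time for $\eta\le1$.** Take $V=m|x-y|^2/2$ with $y=\pm\sqrt{d/m}\,\mathbf e_1$, and put
$$
\ell(x)=\tfrac12\log\big(1+m(x_1-y_1)^2\big).
$$
The two versions of $\ell$ sum to at least $\frac12\log(1+d)$ everywhere. For one of the two signs, therefore, $p_0(\ell)\ge\frac14\log(1+d)$. On the other hand, $\pi(\ell)\le\frac12\log2$.

We have $\ell(\Phi(x))\ge\ell(x)+\log(1-\gamma m)$, $|\partial_1^2\ell|\le m$ and $\gamma m\le1/2$. These give $\ell-Q\ell\le3\gamma m$. Lemma A.2 now yields $n\ge c\log d/(\gamma m)$.

**A random translation.** For the remaining bounds, rescale so that $L=4/3$ and $m\le2/3$. Let $\mu=\phi_{\sigma^2}$, where $\sigma^2=(1-\gamma/2)^{-1}\le8/5$ if $\eta\le1$, and $\sigma^2=1$ otherwise.

Let $V\in\mathcal V$ have minimizer $0$, and draw $y\sim\mu$ conditioned on $|y|^2\le6d$. This event has probability at least $1/2$, and on it $V(\cdot-y)\in\mathcal V$. Translate the least flow for $V(\cdot-y)$ by $-y$ and average over $y$. The iteration in §A.1 shows that this flow is measurable in $y$. For the kernel and target of $V$, we obtain a density $v$ with
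$$
|v|\le n,\qquad\pi\le v\le2\,p_0*\mu+vQ.\tag{19}
$$

**Steps with $\eta>1$.** Take $V=L|x|^2/2$. Taking essential suprema in (19) gives $\phi_{1/L}(0)\le2\phi_1(0)+n\phi_{2\gamma}(0)$. For large $d$, this implies $n\ge2^{d/2-1}$.

**Gaussian test functions.** From now on $\eta\le1$. Let $Q_0$ be ULA for $\pi_0=\phi_1$. It is reversible with respect to $\mu$. For $0<r\le\sigma^2$, set
$$
g_r=\phi_r/\mu,\qquad r^+=(1-\gamma)^2r+2\gamma,\qquad F(r)=v(g_r).
$$
We use four facts.

- Reversibility gives $Q_0g_r=g_{r^+}$.
- The function $g_r*\mu$ is largest at $0$, where it equals $1$. So (19) implies $F(r)\le2+v(Qg_r)$.
- We have $\sigma^2-r^+=(1-\gamma)^2(\sigma^2-r)$ and $\sup g_r=(\sigma^2/r)^{d/2}$. After $M=\lceil\gamma^{-1}\log(2d)\rceil$ iterations of $r\mapsto r^+$, we therefore have $\sup g_r\le2$ and $F(r)\le2n$.
- Direct integration gives $\pi_0(g_r)=[(1-\gamma/2)(1+r\gamma/2)]^{-d/2}$.

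For $V=|x|^2/2$, these facts yield $e^{\gamma d/8}\le F(1/2)\le2M+2n$. This proves $n\ge e^{cd}$ for $c_0\le\eta\le1$.

**A staircase for $C_0/d\le\eta\le c_0$.** Put $r_0=0$, $r_{k+1}=r_k^+$ and $k_*=\lfloor\gamma^{-1/4}\rfloor$. For small $c_0$ and $k\le k_*$,
$$
\gamma\le r_{k+1}-r_k\le2\gamma,\qquad r_k\le2k\gamma .
$$
Choose a smooth nonincreasing function $\omega$ that vanishes on $[r_{k_*},\infty)$. Let it drop by $c_1\gamma/k$ in the middle third of $[r_k,r_{k+1}]$ for each $2\le k<k_*$, and be constant elsewhere. On the $k$-th interval we can arrange that
$$
|\omega'|\le Cc_1/k,\qquad|\omega''|\le Cc_1/(k\gamma).
$$
Set
$$
\psi(x)=d\,\omega(|x|^2/d),\qquad V(x)=|x|^2/2-\psi(x).
$$
The Hessian $\nabla^2\psi=2\omega'I_d+4\omega''xx^\top/d$ has norm at most $1/3$ if the universal constant $c_1$ is small. Hence $V\in\mathcal V$. The total height $\psi_0=\psi(0)$ satisfies $\psi_0\asymp\gamma d\log(1/\gamma)$.

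*The target is large near the origin.* The normalized density $g_{r_1}\pi_0$ is a centered Gaussian with coordinate variance at most $r_1$. Since $r_2\ge3r_1/2$, Markov's inequality gives it mass at least $1/3$ on $\{|x|^2\le r_2d\}$, where $\psi=\psi_0$. Also $\pi_0(g_{r_1})\ge1$. For small $c_0$,
$$
\pi_0(e^\psi)\le1+e^{\psi_0}\pi_0(|x|^2\le d/2)\le2 .
$$
Therefore
$$
F(r_1)\ge\pi(g_{r_1})\ge e^{\psi_0}/6.\tag{20}
$$

*The kernel barely detects the staircase.* Let $\Gamma=\{x:\omega'(|x|^2/d)\ne0\}$. We have $\Phi(x)=(1-\gamma+2\gamma\omega')x$, so $Qg_r=g_{r^+}$ outside $\Gamma$. The function $g_r*\phi_{2\gamma}$ is proportional to $e^{-|x|^2/(2s)}$ for some $s\in[2\gamma,\infty]$. On $\Gamma$ this gives
$$
Qg_r(x)\le e^{|\omega'||x|^2}g_{r^+}(x)\le e^{\gamma d}g_{r^+}(x),
$$
again for small $c_1$. Thus, for every $r$,
$$
F(r)\le2+e^{\gamma d}F(r^+).\tag{21}
$$

Call $r$ *good* if $r\in\{r_2,\dots,r_{k_*}\}$ or $r\ge r_{k_*}$. For good $r$ and $x\in\Gamma$,
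$$
\Big|\frac{|x|^2}{rd}-1\Big|\ge\vartheta:=\frac1{6k_*}.
$$
Comparing Gaussian densities gives
$$
g_r\mathbf 1_\Gamma\le e^{-c\vartheta^2d}\big(g_{r(1-\vartheta)}+g_{r(1+\vartheta)}\big),
$$
where the second term is omitted if $r\ge r_{k_*}$. All indices that occur on the right lie in $[\gamma,\sigma^2]$.

Let $F^*=\sup_{\gamma\le r\le\sigma^2}F(r)$. It is finite because these $g_r$ are uniformly bounded. Put $\varepsilon=2\exp(\gamma d-c\sqrt\gamma\,d)$. Whenever $r^+$ is good,
$$
F(r)\le2+F(r^+)+\varepsilon F^*.\tag{22}
$$
If $r=r_1$ or $r\ge r_{k_*}$, all later iterates of $r$ are good. For such $r$, applying (22) $M$ times gives
$$
F(r)\le S:=2M+2n+M\varepsilon F^* .
$$
Every $r$ is at least $r_{k_*}$ after $k_*$ iterations. Since $k_*\le M$, (21) gives
$$
F^*\le e^{k_*\gamma d}(2k_*+S)\le2e^{k_*\gamma d}S .
$$
Now $k_*\gamma\le\gamma^{3/4}$, $\sqrt\gamma\,d\ge\sqrt d$ and $M\le Cd\log d$. For small $c_0$ and large $d$, it follows that $2M\varepsilon e^{k_*\gamma d}\le1/2$. Hence $M\varepsilon F^*\le S/2$, and so $S\le4(M+n)$.

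Together with (20), this gives $n\ge e^{\psi_0}/24-M$. Choose $C_0$, and then $d_0$, so large that $e^{\psi_0}\ge d^{10}$ throughout the range of $\eta$. Then
$$
n\ge e^{\psi_0/2}\ge d^5,\tag{23}
$$
which proves the remaining bound. ∎

### A.7 Proof of Corollary 3.7

If $\eta\le c\kappa^{-4}$, then $\sqrt{\eta\kappa^3}\log(1/\eta)\le\eta^{1/8}\log(1/\eta)\le C$. Consequently
$$
e^{C\Lambda_j}\le e^{C'\eta d},\qquad e^{C\Lambda_k}\le\Big(\frac{3j}{k+1}\Big)^{C'\eta d}\quad(k<j).
$$
For the stated Gaussian $p_0$ and any $V\in\mathcal V$, the integral in Theorem 3.6(1) is at most $\log6$.

Choose $\eta=c/d$ with $C'c\le1/2$. The sum over $k<j$ is then at most $Cj$, so $n^*\le CN\le C\kappa d\log d$.

For the matching lower bound, the first case of Theorem 3.6(2) gives $c\kappa d\log d$ when $\eta\le C_0/d$. For larger $\eta$, (23) and the third case give at least $d^5\ge\kappa d\log d$.

Finally, for $C_0/d\le\eta\le c\kappa^{-4}$, the estimates above give $\mathfrak n(\gamma)\le\eta^{-C\eta d}$. The second case of Theorem 3.6(2) gives $\mathfrak n(\gamma)\ge\eta^{-c\eta d}$. ∎
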